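# A Simple Separation of Models of Learning with Faulty Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare two faulty membership oracles. The incomplete oracle of Angluin and Slonim (1994) withholds the labels of a random set of points, and the noisy oracle of Goldman, Kearns, and Schapire (1993) flips them. Feldman and Shah (2009) proved that, if learning parities with noise is intractable, some concept class is exactly learnable from the first oracle but not even weakly PAC learnable from the second.

We give a short proof of their theorem. Our concept is a pseudorandom function that reveals its key to anyone who can list many of its labels without a mistake.

The argument needs only one-way functions, so it also answers the question of Feldman and Shah on whether a general assumption suffices.

*Key words:* Membership query, persistent noise, PAC learning, exact learning, one-way function.

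## 1 Introduction

A teacher can fail a learner by giving no answer or by giving a wrong one. The *incomplete* membership oracle of Angluin and Slonim [2] models the first fault: each point is left unanswered with probability $p$. The *noisy* membership oracle of Goldman, Kearns, and Schapire [10] models the second: each label is flipped with probability $\eta$. Both faults persist, so repeating a membership query (MQ) does not help. Missing answers can be tolerated at very high rates, as the algorithm of Bshouty and Eiron for monotone DNF shows [7]. They are also no worse than wrong ones, since filling them in with coin tosses turns omission rate $2\eta$ into noise rate $\eta$.

Feldman and Shah proved that wrong answers are strictly worse. The following is their main result [9, Theorem 3.6], together with its consequence for equivalence queries. It contains their Theorems 1.1 and 1.2.

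**Theorem 1.1** *Suppose that the noisy parity problem with noise rate $\eta$ is intractable and that $1/(1-2\eta)$ is polynomially bounded. Then some concept class is exactly learnable from incomplete MQs alone, yet with noisy MQs of rate $\eta$ it is neither weakly PAC learnable nor exactly learnable from equivalence queries.*

We give a simpler proof of this theorem. Feldman and Shah also asked whether a more general assumption could take the place of noisy parity [9, Section 5]. To our knowledge this question had remained open, and our proof answers it.

**Theorem 1.2** *If one-way functions exist, then a single concept class satisfies the conclusion of Theorem 1.1 for every $\eta\ge 1/n$ such that $1/(1-2\eta)$ is polynomially bounded.*

The construction in [9] stores the key of a pseudorandom function at a secret address. That address is the index of a parity, whose values at pseudorandom points are stored elsewhere in the domain. The upper bound must show that the surviving pseudorandom equations have full rank. The lower bound needs two reductions, one that attacks the pseudorandom function and one that embeds noisy parity examples in the learner's oracle.

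We use no secret address and no code. A query is read as a list of $m$ distinct points with proposed labels, and the concept returns a bit of its key if all the labels are right. A learner with an incomplete oracle lists $m$ answers that it has received. A learner with a noisy oracle cannot tell which of its answers are wrong. If the underlying function is truly random, each list it tries is therefore right with probability at most $(1-\eta)^m$. This estimate replaces the second reduction, and the upper bound becomes a union bound.

From [9] we keep the plan of hiding the key in a tiny part of the domain, the repetition of key bits, and the use of a distinguisher that accepts when the hidden part is reached. Blum had earlier separated learning models using one-way functions [5]. Making a primitive leak a secret on specially formed inputs is a familiar device in cryptographic counterexamples [3,8].

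The closest precedent we know for checking a list of labels is the wiretap code of Ishai, Korb, Lou, and Sahai [14]. There a random string is sent along with an obfuscated program, which releases the message on inputs resembling what the intended receiver would have received. In our setting the check sits behind an oracle, so no obfuscation is needed. For adversarial faults, erasures have been separated from errors in property testing by Raskhodnikova, Ron-Zewi, and Varma [15]. Blanc, Huang, Malkin, and Servedio use the same contrast to separate malicious from nasty noise [4].

### 1.1 Organization

Section 2 fixes the models, Section 3 proves both theorems, and Section 4 makes some closing remarks.

## 2 Preliminaries

### 2.1 Learning Models

A concept class is a sequence $\mathcal C=\{\mathcal C_n\}$, where $\mathcal C_n$ is a set of Boolean functions on $\{0,1\}^N$ and $N=N(n)$ is a polynomial. Our concepts have $n$-bit descriptions. *Efficient* means probabilistic polynomial time in $n$, and *negligible* means $n^{-\omega(1)}$. All learners are efficient, their hypotheses can be evaluated efficiently, and their guarantees concern sufficiently large $n$.

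In the exact model [1], the learner must identify every target $c\in\mathcal C_n$, except with negligible probability. An *equivalence query* submits a hypothesis and returns either a point where it differs from $c$ or the statement that there is none.

In the PAC model [16], the learner receives correctly labeled examples $\langle u,c(u)\rangle$, with $u$ drawn from an unknown distribution. With probability at least $1-\delta$ it must output a hypothesis of error at most $\epsilon$, in time polynomial in $n$, $1/\epsilon$ and $1/\delta$. A *weak* learner need only reach error $1/2-1/q(n)$ for some fixed polynomial $q$, and we require this only for inverse-polynomial $\delta$. Our lower bound holds already for the uniform distribution.

### 2.2 Faulty Membership Oracles

The oracle $\mathrm{IMQ}^p(c)$ erases each point of the domain independently with probability $p$, once and for all. It answers a query $u$ with $\perp$ if $u$ is erased and with $c(u)$ otherwise. The oracle $\mathrm{NMQ}^\eta(c)$, where $\eta<1/2$, answers $c(u)\oplus e(u)$. The bits $e(u)$ are independent, equal 1 with probability $\eta$, and are also drawn only once. Success probabilities include these choices, and running times may depend polynomially on $1/(1-p)$ or $1/(1-2\eta)$, respectively.

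As in [9], the rates are known functions of the index $n$, and reductions may toss coins of bias $\eta$. It is enough to have $n$ binary digits of $\eta$, since rounding changes the probabilities below only negligibly.

The phrase "from incomplete MQs alone" needs a convention, because for $p$ extremely close to 1 the whole domain is likely to be erased. We use the one in [9, proof of Lemma 3.7]. When $1/(1-p)=O(2^{n/3})$, the learner has no other oracle. For larger values it may use examples or equivalence queries, and must still run in time polynomial in $1/(1-p)$.

## 3 Separation of Incomplete from Noisy Oracles

We first state the assumptions and relate them.

**Definition 3.1** *In the noisy parity problem with noise rate $\eta$, one must find $a\in\{0,1\}^n$ from independent examples $\langle x,(a\cdot x)\oplus e\rangle$, where $x\in\{0,1\}^n$ is uniform and the independent bit $e$ is 1 with probability $\eta$. The problem is* intractable *if there is no efficient algorithm that, for infinitely many $n$, finds every $a$ with probability at least $2/3$.*

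**Definition 3.2** *A polynomial-time computable sequence of functions $F_n$ on $\{0,1\}^{\mathrm{poly}(n)}$ is* one-way *if every efficient algorithm, given $1^n$ and the image of a uniform input, finds a preimage with negligible probability.*

*A polynomial-time computable family $f_z:\{0,1\}^N\to\{0,1\}$, indexed by keys $z\in\{0,1\}^n$, is* pseudorandom *if for every efficient oracle algorithm $D$ the difference*
$$\left|\Pr[D^{f_z}(1^n)\text{ accepts}]-\Pr[D^{f}(1^n)\text{ accepts}]\right|$$
*is negligible, where $z$ is a uniform key and $f:\{0,1\}^N\to\{0,1\}$ is a uniformly random function.*

The only cryptographic result we cite is the following standard theorem. It combines the generator of Håstad, Impagliazzo, Levin, and Luby with the construction of Goldreich, Goldwasser, and Micali.

**Theorem 3.3 ([11,12])** *If one-way functions exist, then a pseudorandom family exists for every polynomial input length $N(n)$.*

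The next lemma shows that the hypothesis of Theorem 1.1 implies that of Theorem 1.2. It is the only place where parities occur. Its ideas are standard and go back to Blum, Furst, Kearns, and Lipton [6].

**Lemma 3.4** *Under the hypothesis of Theorem 1.1, one-way functions exist and $\eta\ge1/n$ for all large $n$.*

**Proof:** Let $\gamma=1/2-\eta$ and fix a polynomial $t\ge 2n/\gamma^2$. Write $t$ examples as $(M,v)$, where $M$ is a uniform $t\times n$ matrix and $v=Ma+e$ over GF(2). Call a vector *light* if its weight is at most $(1-\gamma)t/2$. By Hoeffding's inequality [13], $e$ fails to be light with probability at most $\exp(-\gamma^2t/2)\le\exp(-n)$. For $a'\ne a$ the vector $v+Ma'$ is uniform, so it is light with probability at most $\exp(-n)$. Hence, except with probability $2^n\exp(-n)$,
$$v+Ma'\text{ is light if and only if }a'=a. \tag{1}$$

It follows that no efficient algorithm finds a *uniformly random* $a$ with probability $1/r(n)$, for a polynomial $r$ and infinitely many $n$. Indeed, adding $d\cdot x$ to each label turns examples for any $a$ into examples for $a+d$. Run the algorithm with $nr(n)$ independent uniform shifts $d$, and subtract the shift from each output. The resulting list contains $a$ except with probability $\exp(-n)$, and (1) picks it out. This contradicts intractability.

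Now let $F_n(M,a,\rho)=(M,Ma+e)$, where $e$ is the noise vector sampled with coins $\rho$, replaced by zero if it is not light. On a uniform input, except with negligible probability, no replacement occurs and (1) holds. In that case every preimage of the output contains the same $a$. An inverter would thus find a random $a$ from $t$ examples, so $F_n$ is one-way.

Finally, suppose that $\eta<1/n$ and $n\geq 2$. Then $n$ examples are free of noise with probability at least $1/4$. Independently, they form a basis with probability $\prod_{i=1}^n(1-2^{-i})>1/4$. Solving the equations finds $a$ with probability at least $1/16$, which is possible for only finitely many $n$. □

We now give the separation itself.

**Theorem 3.5** *If one-way functions exist, then there is a class $\mathcal C$ with the following properties. It is exactly learnable from incomplete MQs alone. It is not weakly PAC learnable over the uniform distribution with $\mathrm{NMQ}^\eta$, whenever $\eta\ge1/n$ for large $n$ and $1/(1-2\eta)$ is polynomially bounded.*

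**Proof:** Let $n\ge2$, $m=n^2$ and $N=m(n+1)+n$, and let $\{f_z\}$ be a pseudorandom family on $\{0,1\}^N$. Write a point of the domain as
$$u=(x_1,b_1,\dots,x_m,b_m,y),\qquad x_i,y\in\{0,1\}^n,\quad b_i\in\{0,1\}.$$
We identify $n$-bit strings with the integers $0,\dots,2^n-1$, and number the bits of a key $z_0,\dots,z_{n-1}$. For $x\in\{0,1\}^n$ let $\bar x=0^{N-n}x$. We call these $2^n$ points *base points*, and write $B$ for the set of them.

Call $u$ a *certificate* for a function $f$ if $x_1,\dots,x_m$ are distinct and $b_i=f(\bar x_i)$ for all $i$. Define
$$c_z(u)=\begin{cases} z_{\,y\bmod n} & \text{if $u$ is a certificate for $f_z$,}\\ f_z(u) & \text{otherwise,}\end{cases} \tag{2}$$
and let $\mathcal C_n=\{c_z \mid z\in\{0,1\}^n\}$. Given $z$, the concept $c_z$ can be evaluated in polynomial time. A base point has $x_1=x_2$, so it is never a certificate. In particular $c_z=f_z$ on $B$.

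**Lemma 3.6** *The class $\mathcal C$ is exactly learnable from incomplete MQs alone.*

**Proof:** Let $s=\lceil n/(1-p)\rceil$. Any $s$ given points are all erased with probability $p^s\le\exp(-n)$. Suppose that $ms\le2^n$, which covers the range $1/(1-p)=O(2^{n/3})$. The learner makes two rounds of queries.

1. Query $m$ disjoint blocks of $s$ base points each. From block $i$, take an answered point $\bar x_i$ and its label $b_i$.
2. Query $(x_1,b_1,\dots,x_m,b_m,y)$ for $y=0,\dots,ns-1$.

The points of the second round are distinct certificates, and each bit of $z$ is stored at $s$ of them. They lie outside $B$, so their erasures are independent of the first round. Thus, for every $z$, the learner reads all of $z$ except with probability $(m+n)\exp(-n)$. Its running time is polynomial in $n$ and $1/(1-p)$.

In the extreme range $ms>2^n$, the allowed time suffices to enumerate $\mathcal C_n$. The learner submits each concept as an equivalence query or, in the PAC model, outputs one that is consistent with $\lceil(n+\ln(1/\delta))/\epsilon\rceil$ examples. □ (Lemma 3.6)

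**Lemma 3.7** *For $\eta$ as in Theorem 3.5, the class $\mathcal C$ is not weakly PAC learnable over the uniform distribution with $\mathrm{NMQ}^\eta$.*

**Proof:** Suppose that $\mathcal A$ learns $\mathcal C$ with error at most $1/2-1/q$, and run it with $\delta=1/(2q)$. Let the polynomial $T$ bound its running time and the time to evaluate its hypothesis. We enforce these bounds whatever answers $\mathcal A$ receives, using 0 as a default output. Given an oracle $f$, the distinguisher $D$ acts as follows.

1. Run $\mathcal A$ with uniform examples labeled by $f$. Answer a membership query $u$ with $f(u)\oplus e(u)$, drawing and storing the noise bit $e(u)$ when it is first needed. Let $h$ be the resulting hypothesis.
2. Draw a uniform test point $u^*$. Let $S$ consist of $u^*$, the example points and the queries of $\mathcal A$. Accept if $h(u^*)=f(u^*)$ or if $S$ contains a certificate for $f$.

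Recognizing a certificate takes $m$ calls to $f$ and no key, so $D$ is efficient.

*Suppose that $f=f_z$.* Compare the simulation with a true run of $\mathcal A$ on $c_z$ that uses the same coins, noise and example points. If $S$ contains a certificate, then $D$ accepts. Otherwise $c_z=f_z$ on $S$, so the two runs are identical and $c_z(u^*)=f_z(u^*)$. Hence $D$ accepts whenever the hypothesis of the true run is correct at $u^*$, and
$$\Pr[D^{f_z}\text{ accepts}]\ \ge\ (1-\delta)\Big(\frac12+\frac1q\Big)\ \ge\ \frac12+\frac1{2q}. \tag{3}$$

*Suppose that $f$ is uniformly random.* Unless $u^*$ is one of the at most $T$ points whose labels $\mathcal A$ received, $f(u^*)$ is a fair coin independent of $h(u^*)$. So $h(u^*)=f(u^*)$ with probability at most $1/2+T2^{-N}$.

To bound the chance of a certificate, regard all the noise bits and $T$ example points as drawn in advance. Except with probability $T2^{n-N}$, no example point lies in $B$. Condition on any such example points, and also on

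- the coins of $\mathcal A$ and the point $u^*$,
- the values of $f$ and $e$ outside $B$, and
- the noisy labels $g=f\oplus e$ on $B$.

These data determine the whole run of $\mathcal A$, and so they determine $S$. Because $f$ is uniform, $g$ is independent of $e$. The noise bits on $B$ are therefore still independent, each equal to 1 with probability $\eta$.

A point of $S$ is a certificate only if its $x_i$ are distinct and
$$e(\bar x_i)=b_i\oplus g(\bar x_i)\qquad\text{for }i=1,\dots,m.$$
This prescribes $m$ different noise bits. Since $1/n\le\eta<1/2$, it has probability at most $(1-\eta)^m\le\exp(-n)$. A union bound over the at most $T+1$ points of $S$ gives
$$\Pr[D^{f}\text{ accepts}]\ \le\ \frac12+T2^{-N}+T2^{n-N}+(T+1)\exp(-n). \tag{4}$$

The right side of (4) exceeds $1/2$ only negligibly, so (3) and (4) contradict the pseudorandomness of $\{f_z\}$. □ (Lemma 3.7)

The two lemmas give the two properties claimed. □ (Theorem 3.5)

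It remains to rule out equivalence queries, which we do by Angluin's simulation [1]. Test each submitted hypothesis on $n$ fresh uniform examples. Return a misclassified example if there is one, and otherwise stop and output the hypothesis. Membership queries are passed on unchanged. A hypothesis of error above $1/4$ survives its test with probability at most $(3/4)^n$. An exact learner with equivalence queries and $\mathrm{NMQ}^\eta$ would thus give a weak learner, contrary to Theorem 3.5. This proves Theorem 1.2, and Theorem 1.1 follows by Lemma 3.4.

## 4 Concluding Remarks

Theorem 3.5 uses one-way functions only to obtain a pseudorandom family. For Theorem 1.1 one may instead obtain the family from the generator of [6] and the construction of [11], as Feldman and Shah do, so the simplification does not rest on [12]. Our concepts have $\Theta(n^3)$ variables where theirs have $2n$. In return, one class serves all noise rates from $1/n$ upward. Taking $m=\lceil n/\eta\rceil$ extends the same proof to any inverse-polynomial rate.

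Feldman and Shah also separated incomplete from perfect membership queries using one-way functions [9, Corollary 4.3]. With Theorem 1.2, this one assumption now separates all three oracles. Their separation from perfect queries in fact needs only some class that is hard to learn with membership queries. We do not know whether that weaker assumption also separates incomplete from noisy queries.
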